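# Tight Bounds for Subsampling the Reduction from Ordinal Ranking to Binary Classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** ordinal ranking, reduction, subsampling, lower bound

## Abstract

The reduction of Lin and Li turns $N$ ordinal examples with $K$ ranks into $N(K-1)$ weighted binary examples. We determine how many of those examples must be kept when the cost is absolute and the binary learner minimizes its training error. Our bounds are worst-case over rank-monotonic models in which each binary question has VC-dimension at most $d$. Training on $M\ge 2d$ uniformly sampled binary examples gives normalized expected regret

$$O\Big(\sqrt{d/N}+\sqrt{d/M}\,\log\min\{K,M/d\}\Big).$$

For $6\le d\le N$, we prove a matching lower bound for every scheme that selects and reweights the examples without looking at the input vectors. Thus, when $N\ge dK$, such schemes can retain the rate of the full reduction with $\Theta(N\log^2K)$ binary examples and no fewer. If also $d\ge60\log_2(NK)$, even unrestricted selection needs that many examples to preserve the training cost of every ranker at the same rate. Without rank-monotonicity, schemes that ignore the input vectors need $\Omega(KN)$ examples once $N/d$ is large.

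## 1 Introduction

Ordinal ranking is the task of predicting a label from a finite ordered scale. For instance, a system that estimates age from a photograph chooses among about a hundred ranks, and a guess that misses by one year is better than a guess that misses by twenty. Lin and Li (2012), extending Li and Lin (2007), reduce this task to binary classification. They pair each input with $K-1$ questions, the $k$-th of which asks whether the rank exceeds $k$, and train one classifier on all the pairs. The price is an extended training set that is $K-1$ times as large as the original one.

The answers for one input are highly redundant, so it is natural to keep only some of them. Lin and Li themselves draw one random question per input as a device in the proofs of their generalization bounds. Nevertheless, the usual analysis does not justify *training* on such a subset. If each question is answered by a class of VC-dimension $d$, the full reduction has normalized regret $O(\sqrt{d/N})$. The extended class can have VC-dimension $(K-1)d$, and the standard sampling bound then asks for order $KN$ examples to reach the same regret.

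In this paper, we show that the worst-case size for rank-monotonic models is of order $N\log^2K$ when $d\ge6$ and $N\ge dK$. Uniform sampling attains that size. Our main result is that no selection based on the ranks alone does better, however it sets the weights, when the binary learner minimizes its training error. The proof constructs a model in which every single question is simple, yet the learner can fit the same amount of sampling noise at each of about $\log K$ scales. For $d\ge60\log_2(NK)$, we extend the lower bound to arbitrary selections that preserve the training costs. We also show that the saving depends on rank-monotonicity.

Section 2 defines the problem, and Section 3 reviews related work. Section 4 gives the upper bound and Section 5 the lower bounds. We conclude in Section 6.

## 2 Subsampling Setup

The training examples $(\mathbf x_n,y_n,\mathbf c_n)$, $1\le n\le N$, are drawn independently from a distribution $\mathcal P$. The rank $y$ lies in $\{1,\dots,K\}$, where $K\ge2$. The cost vector satisfies $\mathbf c[y]=0$ and is V-shaped, that is, non-increasing up to $y$ and non-decreasing afterward. We assume $|\mathbf c[k+1]-\mathbf c[k]|\le1$. All our lower bounds use the absolute cost $\mathbf c[k]=|y-k|$. The normalized test and training costs of a ranker $r$ are

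$$E(r)=\frac{\mathbb E\,\mathbf c[r(\mathbf x)]}{K-1},\qquad \hat E(r)=\frac1{N(K-1)}\sum_{n=1}^N\mathbf c_n[r(\mathbf x_n)].$$

For $1\le k<K$, the extended example $(n,k)$ has input $(\mathbf x_n,k)$ and label $Y_n^{(k)}=2[\![k<y_n]\!]-1$, where $[\![\cdot]\!]$ denotes an indicator. A binary classifier $g$ is decoded as $r_g(\mathbf x)=1+\sum_k[\![g(\mathbf x,k)>0]\!]$. The *rank-monotonic* classifiers are those of the form $g_r(\mathbf x,k)=2[\![r(\mathbf x)>k]\!]-1$, and decoding $g_r$ returns $r$. Except in Subsection 5.4, the binary learner works with $\{g_r:r\in\mathcal R\}$ for a model $\mathcal R$ of rankers. We assume the usual measurability conditions.

**Definition 1.** *A model $\mathcal R$ has dimension at most $d$ if, for each fixed $k$, the sets $\{\mathbf x:r(\mathbf x)>k\}$ with $r\in\mathcal R$ form a class of VC-dimension at most $d$.*

For instance, the thresholded linear model on $\mathbb R^D$ has dimension at most $D+1$ for every $K$.

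A *weighting* is an array $w=(w_{n,k})$ of non-negative numbers. Its *size* is the number of nonzero entries. It defines the binary training error

$$\hat E_w(r)=\sum_{n,k}w_{n,k}\,[\![Y_n^{(k)}\ne g_r(\mathbf x_n,k)]\!].$$

Lin and Li (2012, proof of Theorem 1) show that the full weighting $w_{n,k}=|\mathbf c_n[k+1]-\mathbf c_n[k]|/(N(K-1))$ gives $\hat E_w=\hat E$. Because the learner may return any minimizer, we define the regret as

$$\operatorname{reg}(w)=\sup\{E(r): r\text{ minimizes }\hat E_w\text{ over }\mathcal R\}-\inf_{r\in\mathcal R}E(r).$$

Some restriction on the learner is necessary for a lower bound. Two extended examples determine $y_n$, so an unrestricted learner could rebuild the full extended set for the absolute cost from $2N$ examples.

**Definition 2.** *An oblivious scheme of size $M$ is a randomized rule that produces a weighting of size at most $M$ from $\mathcal R$ and the ranks and costs of all the training examples, without access to their input vectors.*

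The scheme may be biased, and it may coordinate its choices across examples. Throughout, $d\ge1$, $M\ge2d$, and

$$\lambda=\log_2\min\{K,M/d\}\ge1 .$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, which we do not optimize.

## 3 Related Literature

**Smaller transformed sets.** The data replication method of Cardoso and da Costa (2007) can restrict each example to the questions near its rank. SVOR-EXC (Chu and Keerthi, 2007) keeps only the two adjacent questions. Both selections are oblivious, and both change the cost being minimized. Joshi et al. (2017) subsample a reduction from multiclass classification. The closest positive result is that of Clémençon et al. (2016). They show that $O(N)$ sampled pairs retain the $N^{-1/2}$ rate of pairwise learning when the class of pair losses has fixed VC-dimension. In our problem only the individual questions have bounded VC-dimension, and linear size turns out to be insufficient.

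**Empirical processes.** Definition 1 is the weak VC-major condition of Baraud (2016). Subsampling concerns the *subgraphs* of the rankers, whose VC-dimension can grow with $K$. Our upper bound applies standard chaining to a covering estimate without a logarithmic factor. Rudelson and Vershynin (2006) prove general estimates of that kind, and we include a direct proof of the one that we need.

**Matching bounds.** For increasing rankers on a line, the subgraphs are the regions under monotone curves. The discrepancy of $M$ uniform points in a square over those regions is of order $\sqrt M(\log M)^{3/4}$ (Shor, 1986; Leighton and Shor, 1989). We borrow from this literature, which goes back to Ajtai et al. (1984), the idea of adding up fluctuations over dyadic scales. Our construction raises the exponent from $3/4$ to the optimal value $1$ within Definition 1, and it handles arbitrary selections and weights. To our knowledge, no tight bound on the size of the extended training set was known.

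## 4 Subsampled Reduction

The upper bound changes only the first stage of the reduction.

**Algorithm 1 (Reduction with uniform subsampling).**

1. *Preprocessing: Start with $w=0$. Draw $M$ pairs $(n,k)$ independently and uniformly. For each draw, add $|\mathbf c_n[k+1]-\mathbf c_n[k]|/M$ to $w_{n,k}$.*
2. *Training: Find $r\in\mathcal R$ that minimizes $\hat E_w$.*
3. *Prediction: Decode $g_r$.*

The analysis uses the distance

$$\rho(r,r')=\frac1{N(K-1)}\sum_n|r(\mathbf x_n)-r'(\mathbf x_n)|,$$

which is the fraction of extended examples on which $g_r$ and $g_{r'}$ disagree.

**Lemma 1 (Covering bound).** *For every integer $j\ge0$, a model of dimension at most $d$ can be partitioned into $\exp(O(2^jd))$ parts of $\rho$-diameter at most $9\cdot2^{-j}$.*

*Proof.* For $i\ge0$, let $r^{[i]}(\mathbf x)$ count the indices $1\le t<2^i$ with $r(\mathbf x)>\lceil t(K-1)/2^i\rceil$. If $r^{[i]}(\mathbf x)=r'^{[i]}(\mathbf x)$, then $|r(\mathbf x)-r'(\mathbf x)|\le2^{-i}(K-1)$. Let $H_i(r,r')$ be the fraction of training inputs on which $r^{[i]}\ne r'^{[i]}$. Considering the first level of disagreement at each input gives

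$$\rho\le2^{-j}+\sum_{i=1}^j2^{1-i}H_i. \tag{1}$$

We count the patterns of $r^{[i]}$ on $m$ inputs by revealing its binary digits, starting from the most significant. The first $t$ digits split the inputs into $2^t$ groups. Within a group, the next digit is the answer to one fixed question. By Sauer's lemma, a group of size $m'$ allows at most $(e(1+m'/d))^d$ patterns. Put $D=2^id$. By concavity, the logarithm of the total count is at most

$$\sum_{t<i}2^td\Big(1+\ln\Big(1+\frac m{2^td}\Big)\Big)\le D\Big(3+\ln\Big(1+\frac mD\Big)\Big).$$

Now take $P$ rankers with pairwise $H_i$-distances greater than $\epsilon\in(0,1]$. With positive probability, $m=\lceil2\epsilon^{-1}\ln P\rceil$ random training inputs separate all the pairs. Hence $u=(\ln P)/D$ satisfies

$$u\le3+\ln(2+2u/\epsilon)\le3+\ln(2/\epsilon)+\ln(1+u).$$

Since $\ln(1+u)\le u/2+1/4$, we get $u\le8+2\ln(1/\epsilon)$. A maximal separated family therefore partitions $\mathcal R$ into at most $\exp(2^id(8+2\ln(1/\epsilon)))$ parts of $H_i$-diameter at most $2\epsilon$.

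Use $\epsilon=4^{i-j}$ at level $i$, and take the common refinement over $1\le i\le j$. The logarithm of the number of parts is $O(2^jd)$. By (1), each part has diameter at most $2^{-j}+4^{1-j}\sum_{i\le j}2^i\le9\cdot2^{-j}$. □

**Theorem 1 (Regret bound of uniform subsampling).** *Let $\mathcal R$ have dimension at most $d$. For every training set, Algorithm 1 satisfies*

$$\mathbb E\sup_{r\in\mathcal R}|\hat E_w(r)-\hat E(r)|\lesssim\lambda\sqrt{d/M}. \tag{2}$$

*For every $\mathcal P$ as in Section 2,*

$$\mathbb E\sup_{r\in\mathcal R}|\hat E(r)-E(r)|\lesssim\sqrt{d/N}, \tag{3}$$

*and consequently $\mathbb E\operatorname{reg}(w)\lesssim\sqrt{d/N}+\lambda\sqrt{d/M}$.*

*Proof.* See Appendix A. □

Inequality (3) is the standard bound for the full reduction. The factor $\lambda$ in (2) counts the scales in the chaining argument. Next, we show that the loss at all those scales is real.

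## 5 Limits of Subsampling

In this section, the cost is absolute and $y$ is uniform on $\{1,K\}$. Put $s=+1$ if $y=1$ and $s=-1$ if $y=K$.

### 5.1 Tree Rankers

Take $L\ge1$ with $Q=2^L\le K$, and let $h=\lfloor(K-1)/(Q-1)\rfloor$. Our rankers use only the ranks $1+hz$ with $0\le z<Q$, and we identify each such rank with $z$. With $\kappa=h/(K-1)$,

$$E(r)=\tfrac12+\kappa\,\mathbb E[s\,r(\mathbf x)],\qquad\kappa(Q-1)\ge\tfrac12. \tag{4}$$

Given a weighting, merge the questions into blocks by setting

$$v_{n,i}=\sum_{h(i-1)<k\le hi}w_{n,k}\quad(1\le i<Q),\qquad F_n(z)=\sum_{i\le z}v_{n,i}.$$

Up to a term that does not depend on $r$, the training error $\hat E_w(r)$ equals

$$\Lambda(r)=\sum_ns_nF_n(r(\mathbf x_n)).$$

Write $u_n=F_n(Q-1)$ for the weight of example $n$ and $T_i=\sum_nv_{n,i}$ for the weight of block $i$. Let $W=\sum_nu_n$ and $\|u\|^2=\sum_nu_n^2$.

A *tree ranker* $r_\tau$ is specified by a map $\tau$ from binary strings of length less than $L$ to $\{0,1\}$. On input $a\in\{0,1\}^L$, it outputs the integer whose binary digits, starting from the most significant, are

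$$z_j=a_j\oplus\tau(z_1\cdots z_{j-1}).$$

Thus, at each node of a binary tree, $\tau$ decides which half of the inputs receives the higher ranks.

**Lemma 2 (Each question is simple).** *For a fixed question, the tree rankers produce at most $2t^2$ answer patterns on any $t\ge1$ inputs.*

*Proof.* Consider the question whether $r_\tau(a)>z^*$. The map $r_\tau$ is a bijection that preserves the lengths of common prefixes. Let $a^*=r_\tau^{-1}(z^*)$. For $a\ne a^*$, the answer is positive exactly when $z^*$ has a zero at the first position where $a$ and $a^*$ differ.

Among the $t$ inputs, let $p$ have the longest common prefix with $a^*$. All the inputs that share this prefix receive the same answer. Every other input first differs from $a^*$ where it first differs from $p$, so $p$ and $z^*$ determine its answer. There are at most $t$ choices for $p$, at most $t$ choices for the group that shares the prefix, and two choices for the answer of that group. □

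Nevertheless, the tree rankers can jointly exploit a sparse weighting. Suppose that $v$ has at most $m$ nonzero entries, where $m\ge1$. Put

$$\gamma=L/\sqrt m,\qquad\eta=\gamma/1000 .$$

We call $v$ *uneven* if $\max_iT_i\ge3\min_iT_i$, *heavy* if $\|u\|\ge\eta W$, and *regular* if it is neither. Let $\bar\Lambda=Q^{-1}\sum_n\sum_zs_nF_n(z)$.

**Lemma 3 (Gain at every scale).** *Assume $m\ge Q^8$. Fix any signs $s_n$ and any regular $v$. If the inputs $a_1,\dots,a_N$ are independent and uniform, then*

$$\mathbb E\min_\tau\Lambda(r_\tau)\le\bar\Lambda-\gamma W/96 .$$

*Proof.* Note that $W>0$ and $\gamma\le Q^{-3}$. At depth $0\le j<L$, the outputs split into $2^j$ intervals $I$ according to their first $j$ digits. Let $\Delta_{n,I}\in[0,u_n]$ be half the difference between the averages of $F_n$ on the upper and the lower halves of $I$. Because $v$ is not uneven, every $T_i$ is at least $W/(3Q)$. Therefore,

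$$\sum_n\Delta_{n,I}\ge\frac12\cdot\frac Q{2^{j+1}}\cdot\frac W{3Q}=\frac{2^{-j}W}{12}.$$

Let $m_I$ count the indices $n$ with $\Delta_{n,I}>0$. Each such index has $v_{n,i}>0$ for some $i$ with $i-1,i\in I$. Hence $\sum_Im_I\le m$.

For $p\in\{0,1\}^j$, consider the examples whose inputs start with $p$. Let $A(p,I)$ be the sum of their $\Delta_{n,I}$, and let $B(p,I)$ be the number of positive terms in that sum. Define $\mathcal E_j$ as the event that

$$A(p,I)\ge4^{-j}W/24\quad\text{and}\quad B(p,I)\le2^{-j}m_I+4^{-j}m\qquad\text{for all }p,I. \tag{5}$$

The variable $A(p,I)$ has mean at least $4^{-j}W/12$ and variance at most $\|u\|^2\le\eta^2W^2$. The variable $B(p,I)$ is binomial with parameters $m_I$ and $2^{-j}$. Chebyshev's inequality and a union bound give

$$\Pr(\mathcal E_j\text{ fails})\le576\cdot64^j\eta^2+16^j/m\le\tfrac12 .$$

We choose $\tau$ from the root downward. Let $\Phi_j$ be the sum over $n$ of the average of $s_nF_n$ on the depth-$j$ interval assigned to $a_n$. Then $\Phi_0=\bar\Lambda$ and $\Phi_L=\Lambda(r_\tau)$. The choices at depths below $j$ use only the first $j$ input digits, and they match each interval $I$ with one prefix $p(I)$. Taking the better value of $\tau$ at each interval gives

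$$\Phi_j-\Phi_{j+1}=\sum_I\Big|\sum_{n:\ a_n\text{ starts with }p(I)}(2a_{n,j+1}-1)\,s_n\Delta_{n,I}\Big|.$$

Condition on the first $j$ digits of all the inputs, and suppose that $\mathcal E_j$ holds. Since (5) covers all the pairs, it applies to the adaptively chosen pairs $(p(I),I)$. The next digits are independent and uniform. For independent uniform signs $\varepsilon_n$, Khintchine's inequality states that $\mathbb E|\sum\varepsilon_nb_n|\ge(\sum b_n^2/2)^{1/2}$ (Szarek, 1976). Together with the Cauchy–Schwarz inequality, it bounds the expected decrease from below by

$$\sum_I\frac{A(p(I),I)}{\sqrt{2B(p(I),I)}}\ \ge\ \frac{4^{-j}W}{24}\cdot\frac{2^j}{\sqrt{4\cdot4^{-j}m}}\ =\ \frac W{48\sqrt m}.$$

Here we used the convexity of $t^{-1/2}$ and the fact that the average of $B(p(I),I)$ over $I$ is at most $2\cdot4^{-j}m$. The decrease is always non-negative, and $\Pr(\mathcal E_j)\ge1/2$. Summing over the $L$ depths proves the lemma. □

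### 5.2 Lower Bound for Oblivious Schemes

Lemma 3 handles regular weightings. For heavy ones, we need the following elementary fact.

**Lemma 4.** *Let $\xi_n$ be independent signs with mean $\delta\ge0$, and let $u_n\ge0$. If $32\delta\sum_nu_n\le\|u\|$, then $\Pr(\sum_nu_n\xi_n\le0)\ge1/32$.*

*Proof.* Assume $u\ne0$. Couple the $\xi_n$ with independent uniform signs $\varepsilon_n\le\xi_n$. The sum $S=\sum u_n\varepsilon_n$ is symmetric, with $\mathbb ES^2=\|u\|^2$ and $\mathbb ES^4\le3\|u\|^4$. The Paley–Zygmund inequality gives $\Pr(S\le-\|u\|/2)\ge3/32$. By Markov's inequality, $\sum u_n(\xi_n-\varepsilon_n)$ exceeds $\|u\|/2$ with probability at most $2/32$. □

**Theorem 2 (Regret lower bound).** *Let $6\le d\le N$ and $M\ge2d$. There are a finite model $\mathcal R$ of dimension at most $d$ and a prior over finitely many distributions $\mathcal P$, all with the absolute cost and with $y$ uniform on $\{1,K\}$, such that*

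$$\mathbb E\big[\operatorname{reg}(w)\,\big|\,y_1,\dots,y_N\big]\gtrsim\sqrt{d/N}+\lambda\sqrt{d/M} \tag{6}$$

*for every sequence in $\{1,K\}^N$ and every fixed weighting $w$ of size at most $M$. The expectation is over $\mathcal P$ and the inputs. In particular, every oblivious scheme of size $M$ has expected regret of at least this order on one of the distributions.*

*Proof.* First fix $L$ and $m\ge1$ such that $L=1$ or $m\ge Q^8$. Put $\delta=\eta/32$. A *hint* is a sign $b=s\xi$, where $\xi$ is an independent sign with mean $\delta$. We describe three kinds of problems, each with one good ranker and one or more bad rankers. For any ranks and any $v$ with at most $m$ nonzero entries, one kind will cause expected regret $\gtrsim\gamma$.

1. **Uneven weightings.** Choose an ordered pair $(i,i')$ of blocks uniformly, allowing $i=i'$. The input is $(s,t)$, where $t$ is independent and uniform on $\{1,2,3\}$. The two ends of block $i$ are the outputs $i-1$ and $i$, and $s$ determines which end is cheaper. The bad ranker takes the cheaper end of block $i$ when $t=1$, and the costlier end of block $i'$ otherwise. The good ranker takes the opposite ends. By (4), their test costs differ by $\kappa/3$. On the other hand,
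$$\Lambda(\text{bad})-\Lambda(\text{good})\le T_{i'}-\sum_{n:\,t_n=1}v_{n,i}.$$
By symmetry, the last sum is at least $T_i/3$ with probability at least $1/3$. If $v$ is uneven, then $T_i\ge3T_{i'}$ with probability at least $Q^{-2}$. The expected regret is therefore at least $1/(18Q^3)\gtrsim\gamma$.

2. **Heavy weightings.** The input is a hint $b$. The good ranker outputs $0$ if $b=+1$ and $Q-1$ otherwise, and the bad ranker does the opposite. Their test costs differ by $\kappa(Q-1)\delta\ge\delta/2$, while $\Lambda(\text{bad})-\Lambda(\text{good})=\sum_nu_n\xi_n$. If $v$ is heavy, Lemma 4 gives expected regret at least $\delta/64\gtrsim\gamma$. Since $\|u\|\ge W/\sqrt m$, this case always applies when $L=1$.

3. **Regular weightings, for $L\ge2$.** The input is $(b,a,z')$. Here $b$ is a hint, and $a\in\{0,1\}^L$ and $z'\in\{0,\dots,Q/2-1\}$ are independent and uniform. The good ranker is $r_0=z'+(Q/2)[\![b=-1]\!]$. The bad rankers are the tree rankers applied to $a$. Each has regret $\kappa Q\delta/4\ge\delta/8$.

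   The hint can be generated by taking $b=s$ with probability $\delta$ and a uniform sign otherwise. In the latter case $r_0$ is uniform, so $\mathbb E\Lambda(r_0)\ge\bar\Lambda-\delta W$. If $v$ is regular, Lemma 3 shows that $\Gamma=\Lambda(r_0)-\min_\tau\Lambda(r_\tau)$ has mean at least $(\gamma/96-\delta)W\ge10\eta W$. Changing input $n$ changes $\Gamma$ by at most $2u_n$. The Efron–Stein inequality (Boucheron et al., 2013) thus gives $\operatorname{Var}\Gamma\le\|u\|^2\le\eta^2W^2$. Hence $\Gamma>0$ with probability at least $0.99$, and the expected regret is $\gtrsim\gamma$.

Choosing the kind at random gives expected regret $\gtrsim L/\sqrt m$ for every $v$ with at most $m$ nonzero entries.

Let $d'=\lfloor d/6\rfloor$. We use the construction with two settings:

- $L=1$ and $m=2N/d'$. Here $v$ has at most $N$ nonzero entries.
- $L=\max\{1,\lfloor\lambda/8\rfloor\}\ge\lambda/16$ and $m=2M/d'$. Here $v$ has at most $M$ nonzero entries. Also, $Q\le K$, and $m\ge Q^8$ if $L\ge2$.

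One model serves all these problems. On the disjoint union of their input spaces, take one ranker that is good everywhere. For each $\tau$, add a ranker that equals $r_\tau$ on the tree problem and is bad on all the others. If there is no tree problem, add a single ranker that is bad everywhere. By Lemma 2, each question has at most $2\cdot7^2+1<2^7$ patterns on seven inputs. The dimension is thus at most $6$.

Finally, append to each input an independent uniform index in $\{1,\dots,d'\}$, and let $\mathcal R$ choose a ranker separately for each index. Its dimension is at most $6d'\le d$. The minimization separates over the indices, and the regret is the average of the $d'$ regrets. In either setting, the number of nonzero entries of $v$ that belong to a given index has mean at most $m/2$. It is at most $m$ with probability at least $1/2$. Conditioning on the indices and applying the bound above gives expected regret $\gtrsim\sqrt{d/N}$ in the first setting and $\gtrsim\lambda\sqrt{d/M}$ in the second. Mixing the two settings proves (6).

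Given the ranks, the output of an oblivious scheme is independent of $\mathcal P$ and of the inputs. Averaging (6) proves the last claim. □

### 5.3 Lower Bound for Arbitrary Selection

A selector that sees the inputs could solve the ranking problem itself and then keep examples that favor its solution. For such selectors, we use the usual requirement on a data summary: it should preserve the training cost of every ranker, as in (2).

**Theorem 3 (Approximation lower bound).** *There are absolute constants $\alpha,C>0$ with the following property. Let $60\log_2(NK)\le d\le N$ and $M\ge2d$. There are $N$ examples with the absolute cost and a model of dimension at most $d$ such that every weighting of size at most $M$ satisfies*

$$\sup_r|\hat E_w(r)-\hat E(r)|\ge\alpha\lambda\sqrt{d/M}-C\sqrt{d/N}.$$

*Proof.* See Appendix B. □

### 5.4 The Role of Rank-monotonicity

For convex costs, the guarantees of Lin and Li also cover classifiers that are not rank-monotonic, such as those that answer each question separately (Frank and Hall, 2001). For a class of such classifiers, define the regret as before, with the test cost $E(r_g)$ and the weighted training error of $g$.

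**Theorem 4 (Lower bound without rank-monotonicity).** *There are a class of binary classifiers, with VC-dimension at most $d$ on each question, and a distribution with the absolute cost on which every oblivious scheme of size $M$ has expected regret $\gtrsim\min\{1,\sqrt{Kd/M}\}$.*

*Proof.* Put $m=\max\{1,2M/(d(K-1))\}$ and $\delta=1/(32\sqrt m)$. The input is $(i,b)$, where $i$ is independent and uniform on $\{1,\dots,d\}$ and $b=s\xi$ is a hint with $\mathbb E\xi=\delta$. The classifiers are $g((i,b),k)=-b\sigma_{i,k}$ for arbitrary signs $\sigma_{i,k}$. Each question has only $2^d$ classifiers.

Each choice $\sigma_{i,k}=-1$ adds $\delta/(d(K-1))$ to the test cost. That choice is optimal for training whenever $\sum_{n:\,i_n=i}w_{n,k}\xi_n\le0$. Condition on the ranks, the weighting and the indices $i_n$. For at least half of the pairs $(i,k)$, the sum has at most $m$ nonzero terms, and Lemma 4 applies. The expected regret is at least $\delta/64$. □

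### 5.5 Summary

**Corollary 1 (Size of the extended training set).** *Consider the absolute cost and models of dimension at most $d$. Let $d\ge6$, $N\ge2d$, $M\ge2d$ and $\ell=\log_2\min\{K,N/d\}$.*

1. *With $M=\lceil N\ell^2\rceil$, the expected regret of Algorithm 1 and the left side of (2) are both $O(\sqrt{d/N})$.*
2. *If an oblivious scheme of size $M$ has expected regret at most $A\sqrt{d/N}$ for all models and distributions, then $M=\Omega_A(N\ell^2)$.*
3. *Let $d\ge60\log_2(NK)$. If every model and training set admit a weighting of size at most $M$ with $\sup_r|\hat E_w(r)-\hat E(r)|\le A\sqrt{d/N}$, then $M=\Omega_A(N\ell^2)$.*

*Proof.* In the first part, $\lambda\le\ell+\log_2(2\ell^2)\lesssim\ell$, and Theorem 1 applies. In the other two, Theorems 2 and 3 give $M\ge N\lambda^2/B$ for some $B\ge1$ that depends only on $A$. In particular $M\ge N/B$, so $\ell\le\lambda+\log_2B\le\lambda(1+\log_2B)$. □

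Table 1 lists the resulting sizes. Its last row follows from Theorem 4 and from the proof of (3), which treats each question separately, together with the fact that decoding does not increase the absolute cost beyond the binary error (Lin and Li, 2012, Theorem 2). The upper bound in that row measures regret against the best binary error in the class.

**Table 1:** worst-case size needed by oblivious schemes for regret $O(\sqrt{d/N})$, with the absolute cost, $d\ge6$, $N\ge dK$ and $K$ large

| binary classifiers | sufficient size | necessary size |
|---|---|---|
| rank-monotonic | $O(N\log^2K)$ | $\Omega(N\log^2K)$ |
| general | $N(K-1)$, the full set | $\Omega(KN)$ |

## 6 Conclusion

We determined, up to absolute constants, the worst-case regret of the reduction when an oblivious scheme keeps $M$ extended examples and the binary learner minimizes its training error over a rank-monotonic model. In the range of Table 1, the expansion factor $K$ can be lowered to order $\log^2K$ and no further. Uniform sampling is already optimal.

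The lower bounds are worst-case over models of a given dimension. We do not claim them for the thresholded linear model, where the matching bounds of Section 3 suggest a smaller power of the logarithm.

## A Proof of Theorem 1

*Proof.* Let $\mu_M$ be the empirical measure of $M$ independent draws from a distribution $\mu$, and put $Zf=\mu_Mf-\mu f$. Let $\mathcal F$ be a class with $|f|\le1$ and $\mu f^2\le\sigma^2\le1$. We use two standard inequalities. If $\mathcal F$ has $P$ members, Bernstein's inequality (Boucheron et al., 2013, Chapter 2) gives

$$\mathbb E\sup_{\mathcal F}|Zf|\lesssim\sigma\sqrt{\frac{\ln(2P)}M}+\frac{\ln(2P)}M. \tag{7}$$

Suppose instead that every member has the form $a(G-G')$. Here $a$ is a fixed function with $|a|\le1$, and $G,G'$ belong to a class of indicators with VC-dimension at most $V$, where $V\ge1$. By Haussler (1995), the uniform $L_2$ covering numbers are at most $(C/\epsilon)^{CV}$ for an absolute constant $C$. Corollary 5.1 of Chernozhukov et al. (2014) then gives

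$$\mathbb E\sup_{\mathcal F}|Zf|\lesssim\sigma\sqrt{\frac{V\ln(e/\sigma)}M}+\frac{V\ln(e/\sigma)}M. \tag{8}$$

To prove (3), write $\mathbf c[r(\mathbf x)]=\mathbf c[1]+\sum_k(\mathbf c[k+1]-\mathbf c[k])[\![r(\mathbf x)>k]\!]$. The claim is trivial if $d>N$. Otherwise, apply (8) to each question with sample size $N$, $\sigma=1$, $G'=0$ and $V=d+1$, and average over $k$. The term $\mathbf c[1]/(K-1)$ contributes at most $N^{-1/2}$.

To prove (2), fix the training set and let $\mu$ be uniform on the pairs $(n,k)$. Put $G_r(n,k)=[\![r(\mathbf x_n)>k]\!]$ and $a(n,k)=\mathbf c_n[k+1]-\mathbf c_n[k]$. Because the costs are V-shaped,

$$\hat E_w(r)-\hat E(r)=Z\big(|a|\,[\![k<y_n]\!]\big)+Z(aG_r).$$

The first term has expected absolute value at most $M^{-1/2}$.

Assume for now that all the rankers take values in a common set of $q\ge2$ ranks. We claim that for any $a$ with $|a|\le1$,

$$\mathbb E\sup_r|Z(aG_r)|\lesssim\Big(\sqrt{d/M}+qd/M\Big)\ln q. \tag{9}$$

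Let $J=\lceil\log_2q\rceil$. Let $\pi_jr$ be a fixed representative of the part that contains $r$ in Lemma 1, with a single part for $j=0$. Then

$$aG_r=aG_{\pi_0r}+\sum_{j=1}^Ja(G_{\pi_jr}-G_{\pi_{j-1}r})+a(G_r-G_{\pi_Jr}).$$

The first function contributes at most $M^{-1/2}$. The $j$-th summand ranges over $\exp(O(2^jd))$ functions with second moment at most $27\cdot2^{-j}$. By (7), it contributes $O(\sqrt{d/M}+2^jd/M)$.

The last function has second moment at most $\min\{1,9/q\}$. The non-constant questions fall into at most $q-1$ groups of identical questions, so the class $\{G_r\}$ has VC-dimension at most $qd$. By (8), the last function contributes $O(\sqrt{d\ln q/M}+qd\ln q/M)$. Adding the contributions proves (9).

Now put $t=\lceil\sqrt{M/d}\rceil$. If $K\le t+1$, then (9) with $q=K$ proves (2). Otherwise, let $r^-$ and $r^+$ round $r$ down and up to the ranks $1+\lfloor i(K-1)/t\rfloor$, $0\le i\le t$. Rounding is monotone and therefore does not increase the dimension. The function $U_r=G_{r^+}-G_{r^-}$ satisfies $|a(G_r-G_{r^-})|\le U_r$ and $\mu U_r\le2/t$. Since $\mu_MU_r+\mu U_r=ZU_r+2\mu U_r$,

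$$|Z(aG_r)|\le|Z(aG_{r^-})|+|ZG_{r^+}|+|ZG_{r^-}|+4/t.$$

Three applications of (9) with $q=t+1$ prove (2). Finally, $\operatorname{reg}(w)\le2\sup_r|\hat E_w(r)-E(r)|$. □

## B Proof of Theorem 3

*Proof.* Take the model $\mathcal R$ and the prior of Theorem 2 with dimension $d_0=\lfloor d/10\rfloor\ge6$. By (3), we can fix a sequence of ranks given which $\mathbb E\sup_r|\hat E(r)-E(r)|\lesssim\sqrt{d/N}$. Let $\nu$ be the conditional distribution of the input sequence $X=(\mathbf x_1,\dots,\mathbf x_N)$ given those ranks. Define

$$\psi(w,X)=\min\Big\{1,\ \sup_{r\in\mathcal R}|\hat E_w(r)-\hat E(r)|\Big\}.$$

Since the regret is at most $1$, we have $\operatorname{reg}(w)\le2\psi(w,X)+2\sup_r|\hat E(r)-E(r)|$. By (6), every fixed $w$ of size at most $M$ satisfies

$$\mathbb E_{X\sim\nu}\,\psi(w,X)\ge\alpha\lambda\sqrt{d/M}-C'\sqrt{d/N} \tag{10}$$

for absolute constants $\alpha,C'>0$.

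Capping the entries of $w$ at $2$ does not change $\psi$, because $\hat E\le1$. Rounding them down to multiples of $(NK)^{-2}$ then changes $\psi$ by at most $1/N$ and does not increase the size. There are at most $(2(NK)^2+1)^{NK}<e^{2(NK)^2}$ rounded weightings.

Draw $H=(NK)^4$ independent sequences $X^1,\dots,X^H$ from $\nu$. By Hoeffding's inequality, the average of $\psi(w,X^j)$ falls more than $1/N$ below its mean with probability at most $e^{-2H/N^2}\le e^{-2(NK)^2}$. Hence we can fix the sequences so that this happens for no rounded weighting. For *every* $w$ of size at most $M$, the value $\max_j\psi(w,X^j)$ is then at least the right side of (10) minus $2/N$.

Take the training set whose inputs are $1,\dots,N$, with the fixed ranks, and the model

$$\mathcal R'=\{\,n\mapsto r(\mathbf x_n^j)\ :\ r\in\mathcal R,\ 1\le j\le H\,\}.$$

The approximation error of $w$ over $\mathcal R'$ is at least $\max_j\psi(w,X^j)$, which gives the stated bound. By Sauer's lemma, each question has at most

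$$H(ed/d_0)^{d_0}\le H(10e)^{d/10}\le2^{d/15}\cdot2^{d/2}<2^d$$

patterns on $d$ inputs. Thus $\mathcal R'$ has dimension at most $d$. □
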